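\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,url}
\usepackage{palatino}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{keywords}{\noindent\textsc{Keywords:}}{}

\begin{document}

\title{Short proofs of the bounds on upper semicomputable sumtests for the universal semimeasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $m$ be the universal lower semicomputable semimeasure on bitstrings.
  A non-negative function $e$ is a sumtest for $m$ if
  \[
    \sum_x m(x)e(x) \le 1\,.
  \]
  Bauwens showed that every upper semicomputable sumtest for $m$ is $O(|x|\log^2|x|)$,
  and that one such test is $\Omega(|x|/\log^5|x|)$ on some string of each large length.
  We derive both bounds directly from the definitions, each in a few lines, and the exponent $5$ drops to~$2$.
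  For the upper bound we guess the size of a set. For the lower bound we repeatedly discard the heavier half of a list.

  Two somewhat longer arguments give sharper bounds. There is an upper semicomputable sumtest for $m$
  that equals $|x|/2$ on some string of each positive length, and every such test is $O(|x|\,g(|x|))$
  for every computable, non-decreasing and unbounded $g\ge1$. The factor $g$ cannot be omitted.
\end{abstract}

\begin{keywords} sumtest -- universal semimeasure -- co-enumerable set \end{keywords}

\section{Introduction}

A \emph{semimeasure} assigns non-negative reals $P(x)$ to the bitstrings $x$, with total at most one.
We call a function $e$ with non-negative real values a \emph{sumtest} for $P$ when $\sum_x P(x)e(x)\le1$.
A large value $e(x)$ counts as evidence that $x$ was not drawn from~$P$.

A non-negative function is \emph{lower} (\emph{upper}) \emph{semicomputable} if it is the pointwise limit of a computable
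non-decreasing (non-increasing) sequence of functions with non-negative rational values.
There is a \emph{universal} lower semicomputable semimeasure $m$: every lower semicomputable semimeasure is
at most a constant multiple of~$m$~\cite{LiVitanyi}. This is the only outside result needed for our theorems,
and we use it in the following form.
\begin{quote}
  $(*)$\quad If $e$ is a sumtest for $m$, and $Q\ge0$ is lower semicomputable with $\sum_x Q(x)<\infty$,
  then $\sum_x Q(x)e(x)<\infty$.
\end{quote}
We write $m_t$ for the approximations of $m$ from below and $e_s$ for those of an upper semicomputable $e$ from above.
The length of $x$ is $|x|$, the size of a set $A$ is $\#A$, and $m(A)=\sum_{x\in A}m(x)$. Logarithms are binary.

Bauwens and Terwijn~\cite{BauwensTerwijn} proved that lower semicomputable sumtests for $m$ are bounded,
while upper semicomputable ones need not be. The main theorem of Bauwens~\cite[Theorems 3 and 6]{Bauwens},
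which goes back to his thesis~\cite{BauwensPhd}, says how large the latter can get:
\begin{itemize}
  \item every upper semicomputable sumtest for $m$ satisfies $e(x)\le O(|x|\log^2|x|)$;
  \item one of them satisfies $e(x)\ge\Omega(|x|/\log^5|x|)$ for some $x$ of each large length.
\end{itemize}
We know of no later proof. In~\cite{Bauwens}, the upper bound passes through a characterization of all tests by
time-bounded conditional semimeasures, and then through a sequence of stages whose definition contains a constant
that has to be chosen self-consistently. The lower bound uses a lemma on the settling times of the bits of Chaitin's number,
a family of tests indexed by two time bounds, and a separate construction of strings whose weights grow at prescribed
stages.\footnote{
  As printed, the proof of \cite[Proposition 5]{Bauwens} ends with the series $\sum_n(\log n)^{-2}$, which diverges.
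  We bound the weight of a whole block of lengths $2^k\le n<2^{k+1}$ at once, so our series is $\sum_k k^{-2}$.}

Theorems~\ref{th:upper} and~\ref{th:lower} below prove the two statements without any of these tools.
Each proof is one counting argument. We also recover two corollaries from~\cite{Bauwens}:
the bound by information about the Halting problem, and the absence of a universal test.
The characterization just mentioned is not used, and we do not reprove it.
Section~\ref{sec:sharp} gives the sharper bounds, and is not needed for the main theorem.

The ingredients have precedents. The construction in~\cite[Theorem 6]{Bauwens} already deletes heavy strings from a list
and spreads weight uniformly over remaining ones. Putting weight on the surviving members of a co-enumerable set is also the
method in the game proof~\cite{MMSV} of a theorem of Miller~\cite{Miller}.
Guessing the approximate size of a set is a standard device in Kolmogorov complexity, and keeping the lighter half
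is the classical way to diagonalize against a martingale.
The proof of Theorem~\ref{th:upperSharp} refines the count of doublings in~\cite[Theorem 3]{Bauwens}
by a multiplicative update of the kind used in~\cite{LW}.

\section{An upper bound for all upper semicomputable tests}

The strings of bounded length on which $e$ is large form a finite set that we can approximate from outside.
If we guess its size within a factor of two, we can wait until the approximation is that small and then pick a random element.
This hits the set with probability at least $1/2$, and there are few guesses to choose from.

\begin{theorem}\label{th:upper}
  Every upper semicomputable sumtest $e$ for $m$ satisfies
  \[
    e(x)<2|x|\,(1+\log|x|)^2
  \]
  for all but finitely many $x$.
\end{theorem}

\begin{proof}
  For $k\ge1$ let
  \[
    A_k=\bigl\{x : |x|<2^k \text{ and } e(x)\ge k^2 2^k\bigr\}\,,
  \]
  and define $A_{k,s}$ in the same way with $e_s$ in place of $e$.
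  These finite sets contain $A_k$, and equal it for large~$s$.

  For each pair $(k,j)$ with $1\le j\le2^k$, wait for the first $s$ with $\#A_{k,s}<2^j$.
  If it appears, add weight $2^{-j}/(k^22^k)$ to every string in $A_{k,s}$.
  Let $Q(x)$ be the total weight that $x$ receives. Then $Q$ is lower semicomputable.
  Each pair spends at most $1/(k^22^k)$, so $\sum_xQ(x)\le\sum_k1/k^2<\infty$.

  Suppose $A_k$ is non-empty. As $\#A_k<2^{2^k}$, some pair $(k,j)$ satisfies $2^{j-1}\le\#A_k<2^j$.
  Its wait ends, and the weight it places on $A_k$ contributes at least
  \[
    2^{j-1}\cdot\frac{2^{-j}}{k^22^k}\cdot k^22^k=\frac12
  \]
  to $\sum_xQ(x)e(x)$. By $(*)$, only finitely many $A_k$ are non-empty.
  So for every long enough $x$ we have $e(x)<k^22^k$ with $k=1+\lfloor\log|x|\rfloor$.
\end{proof}

\emph{Remark.} The bound $\log e(x)\le K(x)-K^{\mathbf0'}(x)+O(1)$ of~\cite[Corollary 2]{Bauwens}, where $K$ is prefix complexity,
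also has a direct proof. The coding theorem~\cite{LiVitanyi} states that the universal semimeasure is $\Theta(2^{-K(x)})$,
and it holds relative to any oracle. The product $e(x)m(x)$ is a $\mathbf0'$-computable semimeasure,
hence it is $O(2^{-K^{\mathbf0'}(x)})$. Now divide by $m(x)$.

\section{Construction of a large test}

To \emph{halve} a finite list $L$ at stage $t$ means to remove the $\lceil\#L/2\rceil$ strings with the largest values of $m_t$,
breaking ties lexicographically. The removed strings have $m$-weight at least $m_t(L)/2$,
and a list of $2^n$ strings is still non-empty after $n$ halvings.

\begin{theorem}\label{th:lower}
  There is an upper semicomputable sumtest $e$ for $m$ such that for every $n\ge2$, some $x$ of length $n$ satisfies
  \[
    e(x)\ge\frac{n}{8\log^2n}\,.
  \]
\end{theorem}

\begin{proof}
  Fix $k\ge1$. For each $n$ with $2^k\le n<2^{k+1}$ keep a list, initially holding all strings of length~$n$.
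  At each stage $t$, if the union of these lists has $m_t$-weight above $2^{1-k}$, halve all of them.

  Each such round removes $m$-weight above $2^{-k}$, and no string is removed twice. So there are fewer than $2^k$ rounds.
  Since $n\ge2^k$, no list becomes empty.
  Let $S_k$ be the union of the final lists. At all stages after the last round we have $m_t(S_k)\le2^{1-k}$,
  hence $m(S_k)\le2^{1-k}$.

  Let $e(x)=2^k/(4k^2)$ for $x\in S_k$, and let $e(x)=0$ if $x$ is in none of these sets.
  This function is upper semicomputable, because we can lower the value of a string to $0$ when it is removed.
  It is a sumtest, because
  \[
    \sum_xm(x)e(x)\le\sum_{k\ge1}2^{1-k}\,\frac{2^k}{4k^2}=\sum_{k\ge1}\frac1{2k^2}<1\,.
  \]
  Finally, $2^k\le n<2^{k+1}$ implies $2^k/(4k^2)\ge n/(8\log^2n)$.
\end{proof}

This completes the proof of the main theorem. Starting from other lists gives~\cite[Corollary 7]{Bauwens}.

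\begin{corollary}
  For every upper semicomputable sumtest $e$ for $m$ there is another such test $e'$ that is not bounded by a constant multiple of~$e$.
\end{corollary}

\begin{proof}
  Apply $(*)$ to the function that gives weight $2^{-n}/k^2$ to each string of length $n=2^k$, for $k\ge1$.
  We obtain an integer $c$ such that for all $k$, the average of $e$ over the strings of length $n=2^k$ is below $ck^2$.
  So at least $2^{n-1}$ of these strings satisfy $e(x)<2ck^2$, and given $k$ we can find $2^{n-1}$ of them by approximating~$e$.
  Use them as the initial list for length $n$ in the proof above, and call the resulting test~$e'$.
  There are at most $n-1$ rounds, so some $x$ in this list survives.
  It satisfies $e(x)<2ck^2$ and $e'(x)=2^k/(4k^2)$.
\end{proof}

\section{Sharper bounds}\label{sec:sharp}

In both proofs above, the factor $k^2$ comes from dividing a fixed budget among the blocks of lengths in advance.
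For the lower bound we can avoid this by letting all lengths share one clock, which runs only while the sumtest condition is violated.

\begin{theorem}\label{th:lowerSharp}
  There is an upper semicomputable sumtest $e$ for $m$ such that for every $n\ge1$, some $x$ of length $n$ satisfies $e(x)=n/2$.
\end{theorem}

\begin{proof}
  The clock $\tau$ starts at $0$. At stage $t=1,2,\dots$ open a list $L_t$ of all strings of length $t$.
  Then, as long as
  \begin{equation}\label{eq:violated}
    \sum_{n\le t}n\,m_t(L_n)>2\,,
  \end{equation}
  perform a \emph{tick}: increase $\tau$ by $1/t!$, and halve each $L_n$ with $n\le t$ for which $n\tau$ is now an integer.
  During stage $t$ the clock is a multiple of $1/t!$, so it never jumps over a multiple of $1/n$ with $n\le t$.

  We claim that $\tau$ never reaches $1$. Suppose it does, and stop after that tick.
  For each tick, say at stage $t$, charge $n\,m_t(L_n)/t!$ to every $n\le t$, using the lists as they were before the tick.
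  The durations $1/t!$ of the ticks add up to $1$, so by~\eqref{eq:violated} the total charge exceeds~$2$.

  On the other hand, fix an open list $L_n$ and cut the ticks since its opening into periods, each ending with a halving of~$L_n$.
  No tick is left over, because the last tick halves all open lists.
  A period has duration at most $1/n$. During it, $L_n$ is fixed and $m_t(L_n)$ does not decrease.
  So the charge to $n$ in this period is at most the value of $m_t(L_n)$ just before the halving,
  and thus at most twice the $m$-weight that this halving removes.
  No string is removed twice, so the total charge is at most~$2$. This contradiction proves the claim.

  Hence every stage ends, and $L_n$ is halved fewer than $n$ times.
  The set $S$ of non-empty strings that are never removed therefore contains a string of each positive length.
  Since~\eqref{eq:violated} fails at the end of every stage, letting $t\to\infty$ gives $\sum_{x\in S}|x|\,m(x)\le2$.
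  Let $e(x)=|x|/2$ on $S$ and $e(x)=0$ elsewhere. As before, $e$ is upper semicomputable.
\end{proof}

For the upper bound we let the weights of all strings grow at rates proportional to~$e$.

\begin{theorem}\label{th:upperSharp}
  Let $g$ be a computable, non-decreasing and unbounded function with positive integer values.
  Every upper semicomputable sumtest $e$ for $m$ satisfies
  \[
    e(x)\le(2|x|+2)\,g(|x|)
  \]
  for all but finitely many $x$.
\end{theorem}

\begin{proof}
  The sets $X_k=\{x:2^k\le g(|x|)<2^{k+1}\}$, for $k\ge0$, are finite and partition the strings.
  Given $k$, compute $X_k$ and a positive integer $N$ that exceeds $2|x|+2$ for all $x\in X_k$.
  Give each $x\in X_k$ the weight $q(x)=2^{-2|x|-1}$, and repeat the following step $N$ times:
  wait for an $s$ with
  \[
    \sum_{x\in X_k}q(x)e_s(x)<2^k\,,
  \]
  and multiply each $q(x)$ by $1+e_s(x)/(2^kN)$.
  The weight of $X_k$ starts at no more than $1$ and each step adds less than $1/N$, so it never exceeds~$2$.

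  For $x\in X_k$, let $Q(x)$ be $2^{-k}$ times the last value of $q(x)$. Then $Q$ is lower semicomputable and has sum at most~$4$.
  If some wait for $k$ never ends, then $\sum_{x\in X_k}Q(x)e(x)\ge1$.
  By $(*)$, all $N$ steps are therefore completed for every large~$k$.

  For such $k$ and $x\in X_k$, put $u=e(x)/(2^kN)$. Each step multiplies $q(x)$ by at least $1+u$, so
  \[
    (1+u)^N\le2^{2|x|+2}<2^N\,.
  \]
  Thus $u<1$, and hence $1+u\ge2^u$. It follows that $uN\le2|x|+2$, that is, $e(x)\le(2|x|+2)\,2^k$.
  Since $2^k\le g(|x|)$, the theorem follows.
\end{proof}

The factor $g$ cannot be replaced by a constant.

\begin{proposition}
  There is an upper semicomputable sumtest $e$ for $m$ such that $e(x)/|x|$ is unbounded.
\end{proposition}

\begin{proof}
  For each $j\ge2$ keep one list, initially holding all strings of length $n=j$.
  At stage $t$, halve the list if its $m_t$-weight exceeds $2\cdot4^{-j}/n$.
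  If this empties the list, increase $n$ to a value above $t$ and restart with all strings of the new length.
  Emptying a list takes $n+1$ halvings and removes $m$-weight above $4^{-j}$, so it happens fewer than $4^j$ times.
  Hence there is a final non-empty list $S_j$, with strings of some length $n_j\ge j$, and $m(S_j)\le2\cdot4^{-j}/n_j$.

  Let $e(x)=|x|\sum_{j:\,x\in S_j}2^j$. Only indices $j\le|x|$ occur in this sum,
  and a string of length at most $t$ that is absent from a list after stage $t$ never enters it later.
  So $e$ is upper semicomputable. Moreover, $\sum_xm(x)e(x)\le\sum_{j\ge2}2^{1-j}=1$, and $e(x)\ge2^j|x|$ on~$S_j$.
\end{proof}

\end{document}
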